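# How Much Must Prices Vary? A Sharp Variance Threshold for Learning the Optimal Price

Claude

*Autonomous unpublished manuscript*

A seller who does not know her demand curve has to vary her price, and one might expect that less variation only means slower learning. We show that below a threshold she cannot reach the optimal price at all, and we determine the relation between regret and the sample variance of the prices, a problem posed by den Boer and Zwart. Let $\kappa$ be the standard deviation of one period's revenue divided by the curvature of expected revenue, both at the optimal price. For every policy and almost every parameter of a generalized linear demand model, prices can converge to the optimal price only if their sample variance satisfies $\limsup_t \mathrm{Var}(p)_t\sqrt{t/\log\log t}\ge\kappa/2$. The constant is sharp. Above the threshold we find all attainable pairs of variance and almost sure regret on the critical scale, apart from one boundary line. Among convergent price paths, the least regret stays of order $\sqrt{T\log\log T}$ all the way down to the threshold, and then jumps to order $T$. The efficient frontier is attained by a policy that posts an endpoint of a taboo interval around the average past price. A version of this policy needs no demand model.

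*Key words:* dynamic pricing; price dispersion; incomplete learning; law of the iterated logarithm

## 1. Introduction

Firms learn how demand responds to price by changing prices, and they have good reasons to keep these changes small. The usual measure of their size is the sample variance $\mathrm{Var}(p)_t$ of the first $t$ prices, or the *dispersion* $V_t=t\,\mathrm{Var}(p)_t$. This paper asks how small the dispersion can be, and what a given dispersion implies for revenue.

Controlled Variance Pricing (CVP), due to den Boer and Zwart (2014), enforces $V_t\ge ct^\alpha$ through a taboo interval around the average past price. For $\alpha>1/2$ its expected regret is $O(T^\alpha+T^{1-\alpha}\log T)$. Its authors noted that dispersion bounds the regret of any policy from below. They asked for a corresponding upper bound, and for a complete characterization of the relation between the two quantities.

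The form of their bound suggests a gradual trade-off, in which dispersion $T^{1/3}$ comes with regret $T^{2/3}$. No such regime exists, because low dispersion harms the seller twice. It limits her information: if $V_t\approx t^\alpha$, she knows the optimal price only to within $t^{-\alpha/2}$. It also limits her movement: all later periods together can shift her average price by only about $t^{(\alpha-1)/2}$. If $\alpha<1/2$, the optimal price ends up out of reach. She may well find out where it is, but she cannot go there within her budget.

We make this comparison exact. Let $s$ be the standard deviation of one period's revenue at the optimal price, let $\kappa$ be $s$ divided by the curvature of expected revenue there, and let $R_T$ be the regret along the realized price path. Suppose that the prices converge to the optimal price, and that
$$V_T\sim w\,\kappa\sqrt{T\log\log T},\qquad \limsup_{T\to\infty}\frac{R_T}{s\sqrt{T\log\log T}}=\rho .$$
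We prove that for every policy and almost every parameter, with probability one,
$$\frac w2+\frac1w\ \le\ \rho\ \le\ \frac{9w}{2}. \tag{1}$$
The lower bound expresses the limit on information, and the upper bound the limit on movement. They are compatible only if $w\ge1/2$. This threshold remains valid, for the upper limit of the normalized dispersion, however irregularly the dispersion grows.

We then give a policy, called Minimal Variance Pricing, that attains every pair in (1) with $\rho<9w/2$. A variant attains the lower boundary for every smooth unimodal revenue curve, without a parametric model. Knowledge of the demand model therefore lowers neither the threshold nor the frontier.

**Parametric pricing.** Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) prove worst-case lower bounds of order $\sqrt T$ on expected regret. Keskin and Zeevi also show that dispersion of order at least $\sqrt t$, together with small deviations from the myopic price, suffices for near-optimal regret under linear demand. These lower bounds hold even for a known horizon, where the gradual trade-off does exist (Remark 1). Cheung et al. (2017) study a different restriction, on the number of price changes.

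**Incomplete learning.** Failure to learn has been established for particular decision rules, mainly myopic ones; see Lai and Robbins (1982), Harrison et al. (2012), den Boer and Zwart (2014), Keskin and Zeevi (2018) and Slivkins et al. (2025). Wu and Zeevi (2026) distinguish bounded from unbounded dispersion in a model with competition. Our failure criterion applies to every policy, and covers dispersion that grows polynomially.

**Adaptive regression and sequential testing.** Lai and Wei (1982) and Chen et al. (1999) show that $V_t/\log t\to\infty$ suffices to estimate the parameters consistently. Convergence of the price turns out to need much more. The iterated logarithm in our lower bound has its ancestor in Farrell's (1964) bound for sequential tests, and the exceptional null set plays the same role as in the theory of superefficiency (Le Cam 1953, Bahadur 1964). We need a bound of this type for arbitrary adaptive designs with a nuisance parameter, and prove it directly.

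**Stochastic approximation.** Lai and Robbins (1979) found exact almost sure cost constants for root finding. For maximization, Cope (2009) and Besbes and Zeevi (2015) obtain regret of order $\sqrt T$, up to logarithms, without a correct parametric model. Our policy takes the taboo interval from CVP, steps that depend only on a sign from Fabian (1960), and the monitoring of sign changes from Kesten (1958).

Section 2 describes the model. Section 3 states the results, and Section 4 evaluates the threshold for common demand models. Section 5 lists what remains open. All proofs are in Section 6.

## 2. Model and Notation

In period $t\in\mathbb N$ a monopolist posts a price $p_t\in[p_l,p_h]$, where $0<p_l<p_h$, and observes demand $d_t$. A policy makes $p_t$ a measurable function of the history $\mathcal F_{t-1}$, which consists of earlier prices, earlier demands and a random seed. It is not given a horizon. Conditional on $\mathcal F_{t-1}$, demand is distributed as $D(p_t)$, where
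$$E[D(p)]=h(a_0+a_1p),\qquad \mathrm{Var}[D(p)]=\sigma^2v\big(h(a_0+a_1p)\big). \tag{2}$$
The unknown parameter $a=(a_0,a_1)$ lies in a bounded open set $\mathcal A$, and all indices $a_0+a_1p$ lie in a compact interval $X$. On $X$ the variance is positive and continuous, and $h$ is twice continuously differentiable with $\dot h>0$. We extend $h$ to a $C^2$ function on $\mathbb R$ whose derivative lies between two positive constants. The errors $e_t=d_t-E[d_t\mid\mathcal F_{t-1}]$ satisfy
$$E\big[|e_t|^\nu\mid\mathcal F_{t-1}\big]\le K\quad\text{for some }\nu>4,\ K<\infty. \tag{3}$$

For each $a\in\mathcal A$, the expected revenue $r(p,a)=p\,h(a_0+a_1p)$ has a unique maximizer $p_{\rm opt}=p(a)$ in $[p_l,p_h]$. It is interior, and $r''(p_{\rm opt})<0$, where primes denote price derivatives. By the implicit function theorem, $p(\cdot)$ is continuously differentiable. Put
$$s=p_{\rm opt}\sqrt{\mathrm{Var}[D(p_{\rm opt})]},\qquad \kappa=\frac{s}{|r''(p_{\rm opt})|}.$$
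The pathwise regret is $R_T=\sum_{t\le T}(r(p_{\rm opt})-r(p_t))$, and $\mathrm{Regret}(T)=E[R_T]$.

For the lower bounds we also use the following condition.

**(E)** At index $x\in X$, demand has density $\exp\{d\,\theta(x)-B(\theta(x))\}$ with respect to a fixed measure, with $\theta(x)$ interior to the natural parameter space.

The Fisher information about the index is then $\iota(x)=\dot h(x)^2/(\sigma^2v(h(x)))$. We write
$$\gamma=\max_{p\in[p_l,p_h]}\frac{\iota(a_0+a_1p)}{\iota(a_0+a_1p_{\rm opt})}\ \ge1 .$$

**Notation.** Let $\bar p_t$ be the mean of $p_1,\dots,p_t$, and put
$$V_t=t\,\mathrm{Var}(p)_t=\sum_{i\le t}(p_i-\bar p_t)^2,\qquad y_t=\bar p_t-p_{\rm opt},\qquad J_t=\sum_{i\le t}(p_i-p_{\rm opt})^2=V_t+ty_t^2 .$$
We use the scales
$$\ell_t=\log\log\max(t,16),\qquad \psi_t=\sqrt{t\ell_t},\qquad \delta_t=(\ell_t/t)^{1/4},$$
which satisfy $t\delta_t^2=\psi_t$ and $\psi_t\delta_t^2=\ell_t$. Normalized dispersion and regret are
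$$\underline w=\liminf_t\frac{V_t}{\kappa\psi_t},\qquad \overline w=\limsup_t\frac{V_t}{\kappa\psi_t},\qquad \rho=\limsup_t\frac{R_t}{s\psi_t}.$$
Taylor's theorem and compactness give constants $k_1,k_2>0$, depending on $a$, such that
$$k_1J_t\le R_t\le k_2J_t,\qquad\text{and}\qquad \rho=\limsup_t\frac{J_t}{2\kappa\psi_t}\ \text{ if }p_t\to p_{\rm opt}. \tag{4}$$
The letter $K$ denotes a finite constant that may change from line to line. Constants in almost sure $O(\cdot)$ statements may depend on the path. "Almost every $a$" refers to Lebesgue measure.

### 2.1. Discussion of Model Assumptions

Model (2) is that of den Boer and Zwart (2014), with a stronger moment condition. Normal, Poisson and Bernoulli demand satisfy both (3) and (E), for any link $h$ as above. For normal demand with linear mean, $\gamma=1$. The lower bounds allow the seller to know everything except $a$. The upper bounds need neither (E) nor knowledge of $\sigma$ and $v$.

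An exceptional set of parameters is unavoidable in the lower bounds, since a constant price has zero variance and is optimal along a curve in $\mathcal A$.

### 2.2. Estimating the Unknown Parameters

Let $\hat a_t$ solve
$$\sum_{i\le t}\binom{1}{p_i}\big(d_i-h(\hat a_{0t}+\hat a_{1t}p_i)\big)=0. \tag{5}$$
Once two different prices have been used, the left side is the gradient of a strongly concave function, so there is exactly one solution. For canonical links, (5) is the quasi-likelihood equation (Chen et al. 1999). Let $\hat s_t^2$ be the sample variance of the revenues $p_1d_1,\dots,p_td_t$. We use the estimates
$$\hat p_t\in\arg\max_{p\in[p_l,p_h]}r(p,\hat a_t),\qquad \hat\kappa_t=\hat s_t/|r''(\hat p_t,\hat a_t)| . \tag{6}$$
The estimate $\hat\kappa_t$ is always projected onto $[1/\ell_t,\ell_t]$, and is set to $\ell_t$ if the denominator vanishes.

## 3. Regret and Price Variance

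### 3.1. Regret Bounds in Terms of Variance

We start with the upper bound that den Boer and Zwart asked for. It is elementary once one allows it to involve later variances.

**Proposition 1.** *For every policy, parameter and sample path, $R_T\ge k_1T\,\mathrm{Var}(p)_T$. Moreover, either $\liminf_T R_T/T>0$, or*
$$R_T\le k_2T\Big(\sum_{j\ge0}\sqrt{\mathrm{Var}(p)_{2^jT}}\Big)^2\quad\text{for all }T .$$
*The same holds with $R_T$ and $\mathrm{Var}(p)_t$ replaced by their expectations.*

So if regret is not linear and $\alpha<1$, regret is $O(T^\alpha)$ if and only if dispersion is. For exact constants we need a finer bound on how far the average price can still move.

**Lemma 1.** *Let $L$ be regularly varying with index $\alpha\in[0,1)$, and suppose $V_t\le L(t)$ for all large $t$. Then $\bar p_t$ has a limit $p_\infty$, and*
$$t(\bar p_t-p_\infty)^2\le\frac{2}{1-\alpha}\Big(\frac{1+\alpha}{1-\alpha}L(t)-V_t\Big)+o(L(t)).$$
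*For $\alpha=1/2$ the right side is $12L(t)-4V_t+o(L(t))$. If instead $E[V_t]\le L(t)$ for large $t$, then $p_\infty$ exists almost surely and the inequality holds in expectation.*

The term $-V_t$ reflects that a seller can save part of her budget and spend it later on moving.

### 3.2. The Variance Threshold

Lemma 1 turns a successful policy with low dispersion into a sequence of short confidence intervals for $p_{\rm opt}$. The next result limits how short such intervals can be.

**Proposition 2.** *Assume (E) and fix a policy. Let $(t_k)_{k\ge2}$ be deterministic times with $t_{k+1}/t_k\to\infty$, and put $\epsilon_k=(\log k/t_k)^{1/4}$. Let $I_k$ be a closed interval computed from $\mathcal F_{t_k}$, with half-length $H_k$. For almost every $a$, almost surely on the event*
$$G=\big\{J_{t_k}=O(t_k\epsilon_k^2),\quad H_k=O(\epsilon_k),\quad p_{\rm opt}\in I_k\text{ for all large }k\big\},$$
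*we have $\limsup_k H_k^2V_{t_k}/\log k\ge2\kappa^2/\gamma$. If in addition $p_t\to p_{\rm opt}$, the bound is $2\kappa^2$.*

The proof uses the fact that a candidate price can be excluded for the first time only once. This makes certain likelihood ratios summable, whereas short intervals would make their sum diverge.

**Theorem 1.** *Assume (E). For every policy and almost every $a\in\mathcal A$, the following hold almost surely.*

*(i) If $p_t\to p_{\rm opt}$, then $\overline w\ge1/2$; that is,*
$$\limsup_{t\to\infty}\ \mathrm{Var}(p)_t\sqrt{\frac{t}{\log\log t}}\ \ge\ \frac\kappa2 .$$

*(ii) If $\overline w<1/(2\sqrt\gamma)$, or if $E[V_T]=o(\sqrt T)$, then $\bar p_t$ converges to a suboptimal price and $\liminf_T R_T/T>0$.*

*(iii) If $p_t\to p_{\rm opt}$ and $\overline w<\infty$, then*
$$\inf\Big\{\frac x2+\frac1x:\ x>0,\ \underline w\le x\le\overline w\Big\}\ \le\ \rho\ \le\ 6\overline w-\frac32\underline w .$$

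### 3.3. Minimal Variance Pricing

To approach the threshold, all of the dispersion must be available both for learning and for moving. The following policy achieves this by using the certainty equivalent price only to choose a side of the taboo interval.

**Pricing policy: Minimal Variance Pricing (MVP)**

*Initialization.* Choose prices $p_1\ne p_2$, a variance level $w>1/2$, and an offset $\beta\in[0,4-2/w)$.

For all $t\ge2$:

*Step 1: Estimation.* Compute $\hat p_t$ and $\hat\kappa_t$ from (6).

*Step 2: Pricing.* The taboo interval is $(\bar p_t-u_t,\bar p_t+u_t)$, where
$$u_t=\min\big\{\delta_t\sqrt{w\hat\kappa_t/2},\ (p_h-p_l)/2\big\}.$$
The target $q_t$ is the projection of $\hat p_t+\beta u_t$ onto $[p_l+u_t,p_h-u_t]$. Let $S_t=1$ if $q_t\ge\bar p_t$, and $S_t=-1$ otherwise. Call $t$ a *catch-up period* if $S_i=S_t$ for all $i\ge2$ with $t/\log t\le i\le t$. Set
$$p_{t+1}=\begin{cases}q_t+S_tu_t&\text{in a catch-up period},\\ \bar p_t+S_tu_t&\text{otherwise.}\end{cases}$$

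Both prices lie in $[p_l,p_h]$. A seller would take $\beta=0$; positive offsets serve only to fill out the region (1). Since $|p_{t+1}-\bar p_t|\ge u_t$ and $\sum_{i\le t}\delta_i^2\sim2\psi_t$, the identity
$$V_{t+1}-V_t=\frac{t}{t+1}(p_{t+1}-\bar p_t)^2=t(t+1)(\bar p_{t+1}-\bar p_t)^2 \tag{7}$$
shows that
$$V_t\ge t^{1/3}\text{ for large }t,\qquad\text{and}\qquad \liminf_t V_t/\psi_t\ge w\kappa\ \text{ if }\hat\kappa_t\to\kappa. \tag{8}$$

The estimation error is governed by $M_t=\sum_{i\le t}(p_i-\bar p_t)e_i$. This is not a martingale, because $\bar p_t$ depends on the errors. The next lemma shows that it nevertheless obeys the usual iterated logarithm bound, up to a term that is small compared with the distance $|y_t|$ still to be covered.

**Lemma 2.** *Let $p_i\in[p_l,p_h]$ be predictable, and let $e_i$ be martingale differences that satisfy (3), with conditional variances $\sigma_i^2$. Almost surely:*

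*(a) $\sum_{i\le t}e_i=O(\psi_t)$ and $M_t=O(\delta_tV_t+t^{1/4}\log t)$.*

*(b) If $\sigma_i\to\sigma_*>0$ and $\liminf_t V_t/\psi_t\ge c>0$, then $|M_t|/V_t\le\sigma_*\sqrt{2/c}\;\delta_t+o(\delta_t+|y_t|)$.*

The analysis of Step 2 is deterministic.

**Proposition 3.** *Run Step 2 with arbitrary inputs $\hat p_t$ and $\hat\kappa_t\in[1/\ell_t,\ell_t]$. Then*
$$|p_{t+1}-p_{\rm opt}|\le\max_{t/\log t\le i\le t}|q_i-p_{\rm opt}|+u_t+O(t^{-1}\log t). \tag{9}$$
*Suppose further that $\hat p_t\to p_{\rm opt}$, $\hat\kappa_t\to\kappa$ and*
$$|\hat p_t-p_{\rm opt}|\le\sqrt{2\kappa/w}\;\delta_t+o(\delta_t+|y_t|). \tag{10}$$
*Then there are finitely many catch-up periods, $V_t\sim w\kappa\psi_t$, and $\limsup_t|y_t/u_t-\beta|\le2/w$.*

**Theorem 2.** *Under MVP, for every $a\in\mathcal A$, almost surely $p_t\to p_{\rm opt}$, $V_t\sim w\kappa\psi_t$, and*
$$\rho\le\frac w2+\frac w4\Big(\beta+\frac2w\Big)^2 .$$
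*For $\beta=0$ the right side is $w/2+1/w$. Under (E), equality holds almost surely for almost every $a$.*

Call a pair $(w,\rho)$ with $w<\infty$ *attainable* if some policy has $p_t\to p_{\rm opt}$, $V_t/(\kappa\psi_t)\to w$ and normalized regret $\rho$ with positive probability, on a set of parameters of positive measure. Theorems 1 and 2 give the characterization.

**Corollary 1.** *Assume (E). Every attainable pair satisfies $w\ge1/2$ and (1). Every pair with $w/2+1/w\le\rho<9w/2$ is attained by MVP, with probability one at almost every parameter.*

### 3.4. Pricing without a Demand Model

We now drop (2), keep (3), and assume only the following.

**(N)** The revenue $r(p)=pE[D(p)]$ is $C^3$ on $[p_l,p_h]$. Its only stationary point is an interior maximizer $p_{\rm opt}$, and $r''(p_{\rm opt})<0$. The variance of $D(p)$ is positive and continuous.

We interleave MVP with a vanishing fraction of *pilot* periods, which run the procedure of Kiefer and Wolfowitz (1952). Let $g_n=\frac12(p_h-p_l)n^{-1/6}$ and $\tilde p_1=\frac12(p_l+p_h)$. Pilot round $n$ posts $\tilde p_n-g_n$, $\tilde p_n$ and $\tilde p_n+g_n$, and observes revenues $\pi_n^-,\pi_n^0,\pi_n^+$. The next center $\tilde p_{n+1}$ is the projection of
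$$\tilde p_n+\frac{\log n}{n}\cdot\frac{\pi_n^+-\pi_n^-}{2g_n}$$
onto $[p_l+g_{n+1},p_h-g_{n+1}]$.

MVP runs on the remaining periods, with its own clock $t$ and its own $\bar p_t$, $V_t$ and $\hat s_t$. Before it chooses $p_{t+1}$, the pilot has completed $n=\lceil t^{3/4}\rceil$ rounds. Step 1 is replaced by computing
$$C_t=\frac1n\sum_{j\le n}\frac{\pi_j^+-2\pi_j^0+\pi_j^-}{g_j^2},\qquad 
G_t=\frac1{V_t}\sum_{i\le t}(p_i-\bar p_t)\Big(p_id_i-\frac{C_t}2(p_i-\bar p_t)^2\Big).$$
These estimate the curvature and the marginal revenue at $\bar p_t$. Let $\hat p_t$ be the projection of $\bar p_t-G_t/C_t$ onto $[\tilde p_n-t^{-0.24},\tilde p_n+t^{-0.24}]$, with $\hat p_t=\tilde p_n$ if $C_t=0$. Let $\hat\kappa_t=\hat s_t/|C_t|$, projected as before, and take $\beta=0$.

**Theorem 3.** *Let $w>1/2$. For every demand distribution satisfying (N) and (3), the full price sequence of this policy, including the pilot periods, almost surely satisfies $p_t\to p_{\rm opt}$, $V_t\sim w\kappa\psi_t$ and $\rho\le w/2+1/w$.*

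The policy observes only revenues, so the theorem applies to the maximization of any noisy function of one variable with these properties.

### 3.5. Discussion

**3.5.1. The efficient frontier.** Consider convergent price paths that respect the budget $\overline w\le w$. By Theorems 1 and 2, the best possible performance is as follows.

| Budget | Least regret |
|---|---|
| $w<1/2$ | linear in $T$ |
| $1/2<w\le\sqrt2$ | $\rho=w/2+1/w$ |
| $w\ge\sqrt2$ | $\rho=\sqrt2$ |

As $w$ decreases to $1/2$, the regret constant rises only from $\sqrt2$ to $9/4$, so regret gives little warning of the threshold. Regret is smallest when the taboo interval has half-width $(\kappa^2\ell_t/(2t))^{1/4}$. Its envelope is then $s\sqrt{2T\log\log T}$, the same as that of the random fluctuations in revenue of a seller who knows the optimal price.

**3.5.2. Expected regret.** Assume (E), and suppose that $E[V_T]=T^{\alpha+o(1)}$ with $\alpha<1$. By Proposition 1, $\mathrm{Regret}(T)$ is either $T^{\alpha+o(1)}$ or linear. By Theorem 1(ii), for $\alpha<1/2$ it is linear at almost every parameter. For $\alpha>1/2$, CVP realizes the first alternative. A consistent policy may impose a variance *floor* with $\alpha<1/2$, but its actual variance must then exceed that floor by polynomial factors infinitely often.

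**Remark 1 (Known horizon).** In the normal linear model, a seller who knows $T$ can experiment for $n$ periods and then commit to one price. This gives $V_T=O(n)$ and expected regret $O(n+T/n)$. The threshold arises because a single price path has to respect the budget at all large times.

**Remark 2 (A safeguard is necessary).** Suppose a consistent policy guaranteed $V_t\le Kt^\alpha$ for all $t$, with $\alpha<1$ and $K$ deterministic. Proposition 1 and (4) would give $|\bar p_t-p_{\rm opt}|\le K't^{(\alpha-1)/2}$ almost surely, with $K'$ deterministic. Under (E), the laws of $\mathcal F_t$ are mutually absolutely continuous, so this cannot hold at two parameters with different optimal prices. Something like the catch-up rule is therefore needed.

## 4. Evaluation for Standard Demand Models

Write $\mu=E[D(p_{\rm opt})]$. The first-order condition gives $\kappa$ in closed form.

| Distribution | $h(x)$ | $\kappa/p_{\rm opt}^2$ |
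|---|---|---|
| Normal | $x$ | $\sigma/(2\mu)$ |
| Poisson | $x$ | $1/(2\sqrt\mu)$ |
| Poisson | $e^x$ | $1/\sqrt\mu$ |
| Bernoulli | $(1+e^{-x})^{-1}$ | $(1-\mu)^{3/2}/\sqrt\mu$ |

At the threshold, the standard deviation of past prices is $\delta_t\sqrt{\kappa/2}$. For linear demand with coefficient of variation $0.2$, this is $4.7\%$ of the optimal price at $t=10^3$ and $1.6\%$ at $t=10^5$. The regret-minimizing level is larger by the factor $8^{1/4}\approx1.68$ in every model. These figures evaluate the asymptotic formulas and are not finite-time guarantees.

## 5. Conclusions and Future Research

Reaching the optimal price at all takes the same order of price variation as reaching it with the least possible regret. The two variance levels differ by the factor $\sqrt8$ in every demand model considered here. Taboo intervals attain the whole efficient frontier above the threshold.

Three questions remain. We have not decided whether the line $\rho=9w/2$, which includes the point $w=1/2$, is attainable. When $\gamma>1$, a policy whose prices do not converge can use rare distant experiments; for such policies we locate the threshold for sublinear regret only between $1/(2\sqrt\gamma)$ and $1/2$. Finally, for expected dispersion our results identify the critical scale $\sqrt T$ but no constant.

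## 6. Appendix

### 6.1. Proof of Proposition 1

The lower bound follows from (4) and $J_T\ge V_T$. The means of the first and second halves of $p_1,\dots,p_{2t}$ both lie at distance $|\bar p_{2t}-\bar p_t|$ from $\bar p_{2t}$. Jensen's inequality gives $|\bar p_{2t}-\bar p_t|^2\le\mathrm{Var}(p)_{2t}$. Hence, for every $n$,
$$\sqrt{J_T/T}\le\sqrt{\mathrm{Var}(p)_T}+|y_T|\le\sum_{j=0}^n\sqrt{\mathrm{Var}(p)_{2^jT}}+|y_{2^nT}| .$$
Suppose $\liminf_t R_t/t=0$. Since $R_t$ is nondecreasing, also $\liminf_nR_{2^nT}/(2^nT)=0$, and so $\liminf_n|y_{2^nT}|=0$ by (4). The upper bound follows. For expectations, replace absolute values by $L^2$ norms. ∎

### 6.2. Proof of Lemma 1

Put $\tau=(1+\alpha)/2\in(\alpha,1)$. By (7) and the Cauchy–Schwarz inequality, weighted as in the usual proof of Hardy's inequality,
$$\Big(\sum_{i\ge t}|\bar p_{i+1}-\bar p_i|\Big)^2\le\sum_{i\ge t}i^{\tau-2}\cdot\sum_{i\ge t}i^{-\tau}(V_{i+1}-V_i).$$
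The first factor is $(1+o(1))t^{\tau-1}/(1-\tau)$. By summation by parts and Karamata's theorem, the second equals
$$\sum_{i>t}\big((i-1)^{-\tau}-i^{-\tau}\big)V_i-t^{-\tau}V_t\ \le\ t^{-\tau}\Big(\frac{\tau+o(1)}{\tau-\alpha}L(t)-V_t\Big).$$
Thus $\bar p_t$ converges, and $1-\tau=\tau-\alpha=(1-\alpha)/2$ gives the inequality. In the expectation version, the same computation bounds the sum of the $L^2$ norms of the increments. Finiteness of that sum also implies almost sure convergence. ∎

### 6.3. Proof of Proposition 2

Write $P_a$ for the law under parameter $a$, and put $x_i=a_0+a_1p_i$ and $x_*=a_0+a_1p(a)$. Implicit differentiation of $h(a_0+a_1p)+pa_1\dot h(a_0+a_1p)=0$ gives
$$m:=\nabla p(a)\cdot(-p(a),1)=\frac{p(a)\dot h(x_*)}{|r''(p(a))|}>0,\qquad\text{so that}\qquad \kappa^2=\frac{m^2}{\iota(x_*)}. \tag{11}$$
For rational $\xi,\zeta$ define
$$T_ka=a+\xi\epsilon_k\big(-p(a)-\zeta\epsilon_k,\ 1\big).$$
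This rotates the index line about the price $p(a)+\zeta\epsilon_k$, and $p(T_ka)=p(a)+m\xi\epsilon_k+o(\epsilon_k)$. Let $\Lambda_k=\Lambda_k(\xi,\zeta)$ be the likelihood ratio of $P_{T_ka}$ to $P_a$ on $\mathcal F_{t_k}$. Sums over $k$ below start at a sufficiently large index.

*Step 1: A summable series.* Let $I_k^+$ be $I_k$ widened on each side by $\mu_k=\sqrt{\epsilon_k\epsilon_{k+1}}$. Since $\epsilon_{k+1}/\epsilon_k\to0$, the margins $\mu_k$ eventually decrease, $\mu_k=o(\epsilon_k)$, and $\epsilon_k=o(\mu_{k-1})$. For $b\in\mathcal A$ and $k\ge N$, let
$$F_{N,k}(b)=\{p(b)\in I_j^+\text{ for }N\le j<k,\quad p(b)\notin I_k^+\}\in\mathcal F_{t_k}.$$
For fixed $N$ and $b$ these events are disjoint.

Let $\mathcal B\subset\mathcal A$ be a closed ball. On $\mathcal B$, the map $T_k$ tends to the identity in the $C^1$ norm. For large $k$ it is therefore injective, takes values in $\mathcal A$, and has Jacobian at least $1/2$. A change of measure and a change of variables give
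$$\int_{\mathcal B}E_a\Big[\sum_k\Lambda_k\mathbf 1_{F_{N,k}(T_ka)}\Big]da=\sum_k\int_{\mathcal B}P_{T_ka}\big(F_{N,k}(T_ka)\big)\,da\le2\int_{\mathcal A}\sum_kP_b\big(F_{N,k}(b)\big)\,db<\infty .$$
So for almost every $a$, the series inside the expectation converges almost surely, simultaneously for all $N$ and all rational $\xi,\zeta$.

On $G$, choose $N$ so that $p(a)\in I_j$ and $\mu_j$ decreases for $j\ge N$. For large $k$ we have $|p(T_ka)-p(a)|\le\mu_{k-1}$, and hence $p(T_ka)\in I_j^+$ for all $N\le j<k$. It follows that on $G$,
$$\sum_k\Lambda_k(\xi,\zeta)\,\mathbf 1\{p(T_ka)\notin I_k^+\}<\infty\quad\text{for all rational }\xi,\zeta. \tag{12}$$

*Step 2: The size of the likelihood ratios.* Passing from $a$ to $T_ka$ changes $x_i$ by $\Delta_i=\xi\epsilon_k(p_i-p(a)-\zeta\epsilon_k)$. By (E) and Taylor's theorem,
$$\log\Lambda_k=Z_k-\frac12\sum_{i\le t_k}\big(\iota(x_i)+o(1)\big)\Delta_i^2,\qquad Z_k=\sum_{i\le t_k}\big(\theta(x_i+\Delta_i)-\theta(x_i)\big)e_i ,$$
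with the $o(1)$ uniform in $i$. Put $X_k=V_{t_k}/(t_k\epsilon_k^2)$ and $Y_k=y_{t_k}/\epsilon_k$. Both are bounded on $G$, and
$$\sum_{i\le t_k}\Delta_i^2=\xi^2\big(X_k+(Y_k-\zeta)^2\big)\log k .$$

The variable $Z_k$ is the terminal value of a martingale whose predictable quadratic variation $\langle Z_k\rangle$ is at most $K\sum_i\Delta_i^2$. Call $k$ *bad* for $(\xi,\zeta)$ if $|Z_k|>(\log k)^{5/6}$ and $\langle Z_k\rangle\le(\log k)^{4/3}$. Stop the martingale just before its variation exceeds $(\log k)^{4/3}$. Chebyshev's inequality then shows that $k$ is bad with probability at most $(\log k)^{-1/3}$. By Fatou's lemma, the following holds almost surely for every finite set of rational pairs: for infinitely many $n$, at least half of the indices $k\le n$ are bad for none of these pairs.

On $G$ we have $\langle Z_k\rangle=O(\log k)$, so $Z_k=o(\log k)$ along indices that are not bad. Let $\iota_*=\iota(x_*)$ if $p_t\to p(a)$, and $\iota_*=\gamma\,\iota(x_*)$ otherwise. In both cases $\limsup_i\iota(x_i)\le\iota_*$. Along indices that are not bad, therefore,
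$$-\frac{\log\Lambda_k}{\log k}\le\frac{\iota_*\xi^2}{2}\big(X_k+(Y_k-\zeta)^2\big)+o(1). \tag{13}$$

*Step 3: Conclusion.* Fix a path in $G$ with the properties above, and suppose that $\limsup_k H_k^2V_{t_k}/\log k<2m^2/\iota_*$. For rational $\eta>0$, choose $\xi_k,\zeta_k\in\eta\mathbb Z$ with
$$|\zeta_k-Y_k|\le\eta,\qquad \frac{H_k}{m\epsilon_k}+\eta\le|\xi_k|\le\frac{H_k}{m\epsilon_k}+2\eta .$$
Take $\xi_k>0$ if $p(a)$ lies at or above the midpoint of $I_k$, and $\xi_k<0$ otherwise. Only finitely many pairs $(\xi_k,\zeta_k)$ occur. With this choice, $p(T_ka)$ lies at distance at least $H_k+m\eta\epsilon_k-o(\epsilon_k)$ from the midpoint. It is therefore outside $I_k^+$ for large $k$.

The right side of (13) is now
$$\frac{\iota_*}{2m^2}\cdot\frac{H_k^2V_{t_k}}{\log k}+O(\eta)+o(1).$$
For small $\eta$ this is eventually below some $\lambda\in(0,1)$. Add the series (12) over the finitely many pairs that occur. For infinitely many $n$, the partial sum up to $n$ is at least $(n/2-O(1))n^{-\lambda}$, which is unbounded. This contradicts (12), and (11) completes the proof. ∎

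### 6.4. Proof of Theorem 1

Except in the last paragraph, take $t_k=k!$. Then $\ell_{t_k}\sim\log k$ and $\delta_{t_k}\sim\epsilon_k$. We apply Proposition 2 to countably many sequences of intervals, all centered at $\bar p_{t_k}$, and discard the union of the null sets. Write $t=t_k$.

*Part (i) and the first case of (ii).* For rational $c>0$, let $H_k^2=(12c\psi_t-4V_t)^+/t$. Suppose that $\kappa\overline w<c$. By Lemma 1, $\bar p_t$ converges. Suppose its limit is $p_{\rm opt}$. Lemma 1 with $L=c'\psi$, where $\kappa\overline w<c'<c$, then shows that $G$ occurs.

The function $x\mapsto x(12c-4x)$ increases on $[0,c]$, so $H_k^2V_t\le8c^2\ell_t$ for large $k$. Proposition 2 gives $8c^2\ge2\kappa^2/\gamma$, and $8c^2\ge2\kappa^2$ if the prices converge to $p_{\rm opt}$. Letting $c\downarrow\kappa\overline w$ gives $\overline w\ge1/(2\sqrt\gamma)$ and $\overline w\ge1/2$, respectively. This proves (i), and shows that in (ii) the limit is suboptimal. Regret is then linear because $R_T\ge k_1Ty_T^2$.

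*Part (iii).* For every $c>\kappa\overline w$, Lemma 1 gives $J_T\le12c\psi_T-3V_T+o(\psi_T)$. With (4), this is the upper bound. For the lower bound, take a rational $c>2\kappa\rho$ and let $H_k^2=(c\psi_t-V_t)^+/t$. Since $J_t\le c\psi_t$ eventually, $G$ occurs. By Proposition 2, the sequence $V_{t_k}/(\kappa\psi_{t_k})$ has a limit point $x\in[\underline w,\overline w]$ with $(c-\kappa x)\kappa x\ge2\kappa^2$. Thus $x>0$ and $c/(2\kappa)\ge x/2+1/x$. Let $c\downarrow2\kappa\rho$.

*The second case of (ii).* Let $\mathcal A_0$ be the set of parameters with $E_a[V_T]=o(\sqrt T)$. For $a\in\mathcal A_0$, Lemma 1 with $L(T)=\eta\sqrt T$ and arbitrary $\eta>0$ shows that $p_\infty$ exists and that
$$U_T=T^{-1/2}\big(V_T+T(\bar p_T-p_\infty)^2\big)$$
tends to zero in mean. Hence $U_T\to0$ in measure for the finite measure $da\,P_a(d\omega)$ restricted to $a\in\mathcal A_0$. Choose $t_k$ with $t_{k+1}/t_k\to\infty$ along which $U_{t_k}\to0$ almost everywhere, and let $H_k=t_k^{-1/4}$. If $p_\infty=p_{\rm opt}$, then $G$ occurs and $H_k^2V_{t_k}\to0$. By Proposition 2, this has probability zero for almost every $a\in\mathcal A_0$. ∎

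### 6.5. Proof of Lemma 2

Fix $\tau\in(1/\nu,1/4)$, and let $\tilde e_i$ be $e_i\mathbf 1\{|e_i|\le i^\tau\}$ minus its conditional mean. By (3) and the Borel–Cantelli lemma, only finitely many errors are truncated. The conditional means are $O(i^{-\tau(\nu-1)})=O(i^{-3/4})$. Hence
$$\sum_{i\le t}|e_i-\tilde e_i|=O(t^{1/4})=o(\delta_t\psi_t). \tag{14}$$
Also $|\tilde e_i|\le2i^\tau$, and the conditional variance of $\tilde e_i$ is at most $\sigma_i^2\le K$.

Fix rational $\eta\in(0,1)$ and $\lambda>0$. For $|x|\le\eta$ we have $e^x\le1+x+(1+\eta)x^2/2$. So if $c_i$ are predictable and $|c_i\tilde e_i|\le\eta$ for $i\le n$, the maximal inequality for nonnegative supermartingales gives
$$P\Big(\sum_{i\le t}c_i\tilde e_i>\frac{1+\eta}2\sum_{i\le t}c_i^2\sigma_i^2+x\ \text{ for some }t\le n\Big)\le e^{-x}.$$
Apply this for $n$ in the grid $\{\lceil(1+\eta)^k\rceil:k\in\mathbb N\}$, with two choices of weights:

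- $c_i=\pm\delta_n^2$ and $x=2\ell_n$;
- $c_i=\pm\lambda\delta_n(p_i-p_{\rm opt}-j\eta\delta_n)$ and $x=(1+\eta)\ell_n+2\log(1+|j|)$, for each integer $j$ with $|j|\eta\delta_n\le p_h-p_l$.

Both are admissible for large $n$, since $\delta_nn^\tau\to0$. The probabilities are summable over $j$ and the grid, so almost surely none of these events occurs for large $n$.

Given a large $t$, let $n$ be the first grid point with $n\ge t$. Then $\delta_t/(1+\eta)\le\delta_n\le\delta_t$ and $\ell_n\sim\ell_t$. The first choice and (14) give $|\sum_{i\le t}e_i|\le K\psi_t$, with $K$ independent of $\eta$ and $\lambda$.

In the second choice, let $j$ be $y_t/(\eta\delta_n)$ rounded toward zero, and put $z=p_{\rm opt}+j\eta\delta_n$. Then $|z-\bar p_t|\le\eta\delta_t$, and $M_t=\sum_{i\le t}(p_i-z)e_i+(z-\bar p_t)\sum_{i\le t}e_i$. Using (14) again, for large $t$,
$$|M_t|\le\frac{(1+\eta)\lambda\delta_t}{2}\sum_{i\le t}\sigma_i^2(p_i-z)^2+\frac{1+\eta}{\lambda\delta_t}\Big((1+\eta)\ell_n+2\log(1+|j|)\Big)+K\eta\,\delta_t\psi_t .$$
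Since $\sum_{i\le t}(p_i-z)^2\le V_t+\eta^2\psi_t$ and $\log(1+|j|)=O(\log t)$, part (a) follows.

For (b), note that $\log(1+|j|)\le2|y_t|/(\eta\delta_t)$. After division by $V_t$, this term contributes $O(|y_t|/\ell_t)=o(|y_t|)$. With $\ell_t/\delta_t=\delta_t\psi_t$ we obtain
$$\frac{|M_t|}{V_t}\le\Big(\frac{\lambda\sigma_*^2}{2}+\frac1{\lambda c}+K'\eta\Big)\delta_t+o(\delta_t+|y_t|),$$
where $K'$ does not depend on $\eta$. Let $\eta\downarrow0$, and then let $\lambda\to\sqrt{2/c}/\sigma_*$. ∎

### 6.6. Proof of Proposition 3

Inequality (9) is immediate in a catch-up period. Otherwise, let $n\ge t/\log t$ be the last index before $t$ with $S_n\ne S_t$. If $S_t=-1$, the average price decreases from time $n+1$ to time $t$, so
$$q_t<\bar p_t\le\bar p_{n+1}\le\bar p_n+\frac{p_h-p_l}{n}\le q_n+\frac{p_h-p_l}{n}.$$
The case $S_t=1$ is symmetric. This proves (9).

Under the further assumptions, $q_t=\hat p_t+\beta u_t$ for large $t$, and $u_t\sim u_t^\circ:=\delta_t\sqrt{w\kappa/2}$. Put $Y_t=y_t/u_t^\circ$ and $Q_t=(q_t-p_{\rm opt})/u_t^\circ$. Then (10) reads
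$$|Q_t-\beta|\le2/w+o(1+|Y_t|). \tag{15}$$
Let $\chi_t$ be the indicator of a catch-up period. We have $y_{t+1}-y_t=(p_{t+1}-\bar p_t)/(t+1)$ and $\delta_t/\delta_{t+1}=1+(\frac14+o(1))/t$. Therefore
$$t(Y_{t+1}-Y_t)=\tfrac14Y_t+S_t\big(1+\chi_t|Q_t-Y_t|\big)+o(1+|Y_t|). \tag{16}$$

Fix $b\in(2/w,4-\beta)$. Let $W=[\beta-b,\beta+b]$, let $D_t$ be the distance from $Y_t$ to $W$, and put $\eta=1-(\beta+b)/4>0$. By (15), for large $t$,
$$S_t=-1\text{ if }Y_t\text{ lies above }W,\qquad S_t=1\text{ if }Y_t\text{ lies below }W. \tag{17}$$
Moreover $|Y_t|\le\beta+b+D_t$ and $|Q_t-Y_t|\ge D_t-o(1+D_t)$. So (16) gives $tS_t(Y_{t+1}-Y_t)\ge\eta+(\chi_t-\frac14)D_t-o(1+D_t)$. In particular, for large $t$,
$$S_t(Y_{t+1}-Y_t)\ge\frac{\eta}{2t}\quad\text{whenever }\chi_t=1\text{ or }D_t\le\eta. \tag{18}$$

*The sign changes infinitely often.* Otherwise $\chi_t=1$ for all large $t$. Then (18) gives $S_tY_t\to\infty$, contradicting (17).

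*The distance $D_t$ tends to zero.* If $S_t\ne S_{t+1}$ and $t$ is large, then by (17) the points $Y_t,Y_{t+1}$ are neither both above nor both below $W$. Hence $D_t\le|Y_{t+1}-Y_t|=O((1+D_t)/t)$, so $D_t\to0$ along sign changes. For large $t$ with $D_t\le\eta$, relations (16)–(18) give $D_{t+1}\le\max(D_t,K/t)$. Starting from a late sign change, we conclude that $D_t\to0$. Letting $b\downarrow2/w$ gives $\limsup_t|Y_t-\beta|\le2/w$.

*Catch-up periods stop.* The inequality in (18) now holds for all large $t$. A constant sign on $[t/\log t,t]$ would move $Y$ by at least $(\eta/2)\log\log t-O(1)$, which is impossible for a bounded sequence. Thus $|p_{t+1}-\bar p_t|=u_t$ for all large $t$, and (7) gives $V_t\sim w\kappa\psi_t$. ∎

### 6.7. Proof of Theorem 2

Put $b_1=\hat a_{1t}-a_1$ and $b_0=\hat a_{0t}-a_0+b_1\bar p_t$. The fitted index at $p_i$ exceeds the true index by $b_0+b_1(p_i-\bar p_t)$. The vectors $z_{it}=(t^{-1/2},V_t^{-1/2}(p_i-\bar p_t))^{\mathsf T}$ satisfy $\sum_{i\le t}z_{it}z_{it}^{\mathsf T}=I$. By the mean value theorem, (5) becomes
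$$\Omega_t\binom{\sqrt t\,b_0}{\sqrt{V_t}\,b_1}=\binom{t^{-1/2}\sum_{i\le t}e_i}{V_t^{-1/2}M_t},\qquad\Omega_t=\sum_{i\le t}\omega_{it}z_{it}z_{it}^{\mathsf T}, \tag{19}$$
where $\omega_{it}$ is a value of $\dot h$ between the true and fitted indices. In particular, $\Omega_t^{-1}$ is bounded.

*Consistency.* Since $V_t=O(t)$, equation (19), Lemma 2(a) and (8) give
$$|b_0|+|b_1|=O\big(\sqrt{\ell_t/V_t}+|M_t|/V_t\big)\to0.$$
So $\hat a_t\to a$ and $\hat p_t\to p_{\rm opt}$. As $u_t\to0$, inequality (9) gives $p_t\to p_{\rm opt}$. By (3), the martingale strong law applies to the revenues and to their squares. Hence $\hat s_t\to s$ and $\hat\kappa_t\to\kappa$.

*The estimation error.* We now have $V_t=o(t)$ and $\liminf_t V_t/\psi_t\ge w\kappa$. Also $\omega_{it}\to\dot h(x_*)$ as $i,t\to\infty$, and $z_{it}\to0$ for each fixed $i$. Thus $\Omega_t\to\dot h(x_*)I$, and (19) gives
$$b_1=\frac{1+o(1)}{\dot h(x_*)}\cdot\frac{M_t}{V_t}+o(\delta_t),\qquad b_0=o\big(\delta_t+|M_t|/V_t\big).$$
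Since $\hat a_t-a=b_1(-p_{\rm opt},1)+(b_0-b_1y_t,0)$, the first formula in (11), which does not use (E), yields
$$\hat p_t-p_{\rm opt}=\Big(\frac{p_{\rm opt}}{|r''(p_{\rm opt})|}+o(1)\Big)\frac{M_t}{V_t}+o(\delta_t).$$
Lemma 2(b) with $\sigma_*=s/p_{\rm opt}$ and $c=w\kappa$ gives (10). Proposition 3 now gives $V_t\sim w\kappa\psi_t$. It also gives the bound on $\rho$, because by (4)
$$\rho=\frac w2+\frac w4\limsup_t\,(y_t/u_t)^2 . \tag{20}$$

*Equality.* Assume (E), and suppose that $\limsup_t y_t/u_t<\beta+2/w$. Since $\liminf_t y_t/u_t\ge\beta-2/w$, there are rationals $c_1<c_2$ with $(c_2-c_1)/2<\sqrt{2\kappa/w}$ and $y_t/\delta_t\in[c_1,c_2]$ for all large $t$. At $t=t_k=k!$, take $I_k=[\bar p_t-c_2\delta_t,\bar p_t-c_1\delta_t]$. Then $G$ occurs, and $H_k^2V_{t_k}/\log k$ tends to a limit smaller than $2\kappa^2$. By Proposition 2, this has probability zero for almost every $a$. ∎

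### 6.8. Proof of Theorem 3

*The pilot.* By (N) and compactness, $(p-p_{\rm opt})r'(p)\le-c(p-p_{\rm opt})^2$ for some $c>0$. The difference quotient in round $n$ has conditional mean $r'(\tilde p_n)+O(g_n^2)$ and conditional second moment $O(g_n^{-2})$. For large $n$, the projection does not increase the distance to $p_{\rm opt}$. So $A_n=(\tilde p_n-p_{\rm opt})^2$ satisfies
$$E[A_{n+1}\mid\text{past}]\le\Big(1-\frac{c\log n}{n}\Big)A_n+Kn^{-5/3}\log^2n .$$
From some index on, $n^{0.66}A_n+K'\sum_{j\ge n}j^{0.66-5/3}\log^2j$ is therefore a nonnegative supermartingale. It converges almost surely, so $\tilde p_n-p_{\rm opt}=O(n^{-0.33})$.

The second difference in round $j$ has conditional mean $r''(p_{\rm opt})+O(j^{-1/6})$ and conditional variance $O(j^{2/3})$. Since $\sum_j j^{2/3-1.7}<\infty$, the martingale strong law shows that the centered terms sum to $o(n^{0.85})$. With $n=\lceil t^{3/4}\rceil$ we obtain
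$$\tilde p_n-p_{\rm opt}=o(t^{-0.24}),\qquad C_t-r''(p_{\rm opt})=O(t^{-0.1}).$$

*The other periods.* By construction, $\hat p_t-p_{\rm opt}=O(t^{-0.24})$. So (9) gives $|p_t-p_{\rm opt}|=O(t^{-0.23})$, and hence $|y_t|=O(t^{-0.23})$. As in Section 6.7, $\hat\kappa_t\to\kappa$ and $\liminf_t V_t/\psi_t\ge w\kappa$.

Let $M_t'=\sum_{i\le t}(p_i-\bar p_t)p_ie_i$. Expanding $r(p_i)$ to second order around $\bar p_t$ gives
$$\Big|G_t-r'(\bar p_t)-\frac{M_t'}{V_t}\Big|=O\Big(V_t^{-1}\sum_{i\le t}i^{-0.69}\big(t^{-0.1}+i^{-0.23}\big)\Big)=O(t^{-0.29})=o(\delta_t).$$
Also $r'(\bar p_t)/C_t=(1+o(1))y_t$. The interval onto which $\hat p_t$ is projected contains $p_{\rm opt}$ for large $t$, so
$$|\hat p_t-p_{\rm opt}|\le\frac{1+o(1)}{|r''(p_{\rm opt})|}\cdot\frac{|M_t'|}{V_t}+o(\delta_t+|y_t|).$$
Apply Lemma 2(b) to the errors $p_ie_i$, with $\sigma_*=s$ and $c=w\kappa$. This gives (10). Proposition 3 and (20) then prove the theorem for the periods outside the pilot, and show that $y_t=O(\delta_t)$.

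*Merging.* The first $t$ such periods are accompanied by $O(t^{3/4})$ pilot periods, so the two clocks are asymptotically equal. The pilot prices converge to $p_{\rm opt}$, and their squared distances to $p_{\rm opt}$ sum to $O(n^{2/3})=O(\sqrt t)$. Their squared distances to $\bar p_t$ sum to $O(\sqrt t+t^{3/4}y_t^2)=O(\sqrt t)$.

The dispersion of a set of prices is the minimum over $z$ of their summed squared distances to $z$. Including the pilot therefore raises both $V_t$ and $J_t$ by amounts between $0$ and $O(\sqrt t)=o(\psi_t)$. ∎

## References

Bahadur, R. R. 1964. On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* 35 1545–1552.

Besbes, O., A. Zeevi. 2015. On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. *Management Sci.* 61 723–739.

Broder, J., P. Rusmevichientong. 2012. Dynamic pricing under a general parametric choice model. *Oper. Res.* 60 965–980.

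Chen, K., I. Hu, Z. Ying. 1999. Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. *Ann. Statist.* 27 1155–1163.

Cheung, W. C., D. Simchi-Levi, H. Wang. 2017. Dynamic pricing and demand learning with limited price experimentation. *Oper. Res.* 65 1722–1731.

Cope, E. W. 2009. Regret and convergence bounds for a class of continuum-armed bandit problems. *IEEE Trans. Automat. Control* 54 1243–1253.

den Boer, A. V., B. Zwart. 2014. Simultaneously learning and optimizing using controlled variance pricing. *Management Sci.* 60 770–783.

Fabian, V. 1960. Stochastic approximation methods. *Czechoslovak Math. J.* 10 123–159.

Farrell, R. H. 1964. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35 36–72.

Harrison, J. M., N. B. Keskin, A. Zeevi. 2012. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Sci.* 58 570–586.

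Keskin, N. B., A. Zeevi. 2014. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Oper. Res.* 62 1142–1167.

Keskin, N. B., A. Zeevi. 2018. On incomplete learning and certainty-equivalence control. *Oper. Res.* 66 1136–1167.

Kesten, H. 1958. Accelerated stochastic approximation. *Ann. Math. Statist.* 29 41–59.

Kiefer, J., J. Wolfowitz. 1952. Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* 23 462–466.

Lai, T. L., H. Robbins. 1979. Adaptive design and stochastic approximation. *Ann. Statist.* 7 1196–1221.

Lai, T. L., H. Robbins. 1982. Iterated least squares in multiperiod control. *Adv. Appl. Math.* 3 50–73.

Lai, T. L., C. Z. Wei. 1982. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10 154–166.

Le Cam, L. 1953. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1 277–330.

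Slivkins, A., Y. Xu, S. Zuo. 2025. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010.

Wu, Y., A. Zeevi. 2026. Oblivious learning and collusive pricing. arXiv:2606.05363.
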